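# Policy Mirror Descent from One Inequality: Linear Convergence and Sampling Complexity without a Bias Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Lan's linear convergence theorem for policy mirror descent (PMD). It covers strongly convex and general convex regularizers, with exact or stochastic action values. The proof evaluates one inequality twice, at the current policy and at an optimal one. It needs no performance difference lemma, visitation distribution or separate policy improvement lemma. The algorithms and parameters are unchanged, and the constants are the same or smaller. The sampling complexities $\tilde{\mathcal O}(1/\epsilon)$ and $\tilde{\mathcal O}(1/\epsilon^2)$ turn out to follow from a mean-square error bound alone, so the original analysis of the estimation bias can be omitted. We also correct one coefficient in the deterministic theorem, which is false as printed for large stepsizes.

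## 1 Introduction

This paper concerns the convergence theory developed by Lan [9] for reinforcement learning with convex regularizers. The model is a finite Markov decision process $(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ with $|\mathcal A|\ge2$ and $\gamma\in(0,1)$. In state $s$, a policy $\pi$ pays a penalty $h^\pi(s)=h_s(\pi(\cdot|s))$ in addition to the cost $c$. Each $h_s$ is a closed convex function on the simplex $\Delta_{|\mathcal A|}$ that is finite at the uniform distribution. It may be nonsmooth or take the value $+\infty$. We fix a modulus $\mu\ge0$ such that

$$h_s-\mu\omega\ \text{ is convex},\qquad \omega(p):=\textstyle\sum_a p_a\log p_a. \tag{1.1}$$

A policy is feasible if $h^\pi$ is finite. Its value functions are

$$V^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+h^\pi(s_t)\big)\,\Big|\,s_0=s\Big],$$

$$Q^\pi(s,a)=c(s,a)+h^\pi(s)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^\pi(s').$$

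Let $\pi^*$ be an optimal policy and let $\nu^*$ be any stationary distribution of its state chain. As in [9, 10], the objective is $f(\pi):=\mathbb E_{s\sim\nu^*}[V^\pi(s)]$.

The main theorem of [9] says that PMD minimizes this nonconvex function at the linear rate $\gamma^k$ when $\mu>0$ (Theorem 1 there). It has versions for $\mu=0$ (Theorems 3 and 4) and for stochastic action values (Theorems 5 and 7), from which the sampling complexities follow. The proof applies the performance difference lemma [7] twice. One application gives a generalized monotonicity property. The other gives a descent lemma, through a sign argument on visitation distributions. These steps are repeated for each version, and the stochastic analysis tracks the bias separately from the mean-square error.

Several related analyses are available. Xiao [12] streamlined this argument for unregularized problems. Cen et al. [2] and Zhan et al. [13] use contraction of a regularized Bellman optimality operator, for methods whose divergence is generated by the regularizer. The shortest arguments we know, and the closest to ours, are those of Johnson, Pike-Burke and Rebeschini [6] and of Jia and Lan [5, Lemmas 1–3]. Both compare with an optimal policy through Bellman equations and establish monotone improvement in a separate lemma. The former treats unregularized PMD with adaptive stepsizes, and the latter treats a value iteration method. Variants of PMD with one temporal difference step per iteration are studied in [4, 11]. Both [4] and [5] obtain $\tilde{\mathcal O}(1/\epsilon)$ sampling bounds for their own algorithms.

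We simplify the proof of Lan's theorem in three ways.

Firstly, we do not begin by proving that the policy improves. We leave the largest change in value, $m$, as an unknown in the optimality condition of the PMD step. Substituting the current policy bounds $m$, and substituting $\pi^*$ proves the theorem.

Secondly, this argument does not depend on monotone iterates or on the optimality of $\pi^*$. It therefore applies unchanged to the perturbed problems used for $\mu=0$, and noisy action values cost one more line. It replaces Lemmas 2–10 and 12–15 of [9].

Thirdly, we show that the bias needs no separate analysis, because the divergence already present in the potential absorbs it. This removes Lemma 18 and Appendix B of [9]. It also removes a factor $\log(1/\epsilon)$ from the single-trajectory sampling bounds.

The individual tools are not new. The algorithms, parameter schedules and basic potential are Lan's. The three-point inequality goes back to Chen and Teboulle [3]. Bounding the largest change in value by $\gamma$ times itself plus an error is the classical device for approximate policy iteration [1, Section 6.2]. The comparison with $\pi^*$ is the one used in [5, 6], and absorbing an error by Young's inequality is routine in strongly convex optimization. Our contribution is to combine these into one inequality that carries all versions of the theorem.

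Section 2 collects the two facts we need. Sections 3 and 4 treat the exact and stochastic methods, Section 5 counts samples, and Section 6 concludes. The appendix justifies the correction to [9, Theorem 1]. We do not revisit the separate study of inexactly solved subproblems in [9, Section 6].

### 1.1 Notation and terminology

We write $D_{\pi'}^{\pi}(s):=\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi'(\cdot|s))$. Inequalities between functions of $s$ hold at every state, and $\langle\cdot,\cdot\rangle$ sums over actions. All methods start from the uniform policy $\pi_0$, so $0\le D_{\pi_0}^\pi\le\log|\mathcal A|$. We abbreviate

$$g_k:=f(\pi_k)-f(\pi^*),\qquad \mathcal D_k:=\mathbb E_{\nu^*}[D_{\pi_k}^{\pi^*}],\qquad l:=\lceil\log_\gamma\tfrac14\rceil,\qquad w_k:=2^{-\lfloor k/l\rfloor}.$$

In [9] the modulus $\mu$ is defined by a subgradient inequality. That inequality gives $h_s-\mu\omega$ a supporting affine function at each relative interior point of its domain. Since closed convex functions are continuous along segments in their domain, it implies (1.1).

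## 2 Bellman Equation and Optimality Condition

For a feasible policy $\pi$ with state transition matrix $\mathcal P^\pi$, define

$$(T^\pi V)(s):=\langle c(s,\cdot),\pi(\cdot|s)\rangle+h^\pi(s)+\gamma(\mathcal P^\pi V)(s).$$

The first fact is the Bellman equation $V^\pi=T^\pi V^\pi$. It gives $V^\pi-T^\pi V=\gamma\mathcal P^\pi(V^\pi-V)$ for every vector $V$. Since $\mathcal P^\pi$ is stochastic and $\nu^*\mathcal P^{\pi^*}=\nu^*$, we obtain

$$V^\pi\le T^\pi V+\gamma\max_s\,(V^\pi-V)(s), \tag{2.1}$$

$$\mathbb E_{\nu^*}[T^{\pi^*}V]=\gamma\,\mathbb E_{\nu^*}[V]+(1-\gamma)f(\pi^*). \tag{2.2}$$

The second fact is the three-point inequality. We include a proof that allows nonsmooth functions and boundary points.

**Lemma 1.** *Let $\lambda>0$ and let $F:\Delta_{|\mathcal A|}\to\mathbb R\cup\{+\infty\}$ be such that $F-\lambda\omega$ is convex. If $x$ minimizes $F$ and $F(x)<\infty$, then $F(x)+\lambda\,\mathrm{KL}(p\|x)\le F(p)$ for all $p$.*

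*Proof.* Assume $F(p)<\infty$ and put $x_t=x+t(p-x)$ for $0<t<1$. By minimality and convexity,

$$0\le\frac{F(x_t)-F(x)}t\le F(p)-F(x)-\lambda\Big[\omega(p)-\omega(x)-\frac{\omega(x_t)-\omega(x)}t\Big].$$

As $t\downarrow0$, the bracket tends to $\mathrm{KL}(p\|x)\in[0,\infty]$. ∎

## 3 Exact Policy Mirror Descent

### 3.1 Strongly convex regularizers

Given stepsizes $\eta_k>0$, the PMD method performs, at every state, the update

$$\pi_{k+1}(\cdot|s)=\arg\min_{p(\cdot|s)\in\Delta_{|\mathcal A|}}\Big\{\langle Q^{\pi_k}(s,\cdot),p(\cdot|s)\rangle+h^p(s)+\tfrac1{\eta_k}D_{\pi_k}^p(s)\Big\}. \tag{3.1}$$

Up to the constant $h^{\pi_k}(s)$, the function being minimized is $(T^pV^{\pi_k}+\eta_k^{-1}D_{\pi_k}^p)(s)$. If $\pi_k$ is positive, this function is closed, attains its minimum, and satisfies Lemma 1 with $\lambda=\mu+1/\eta_k$. Taking $p$ uniform in that lemma shows that $\pi_{k+1}$ is again positive. Hence all the divergences below are finite.

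The next lemma is the core of the paper.

**Lemma 2.** *For every $k\ge0$,*

$$f(\pi_{k+1})+\big(\mu+\tfrac1{\eta_k}\big)\mathcal D_{k+1}\le\gamma f(\pi_k)+(1-\gamma)f(\pi^*)+\tfrac1{\eta_k}\mathcal D_k. \tag{3.2}$$

*Proof.* Let $m:=\max_s(V^{\pi_{k+1}}-V^{\pi_k})(s)$ and $\lambda:=\mu+1/\eta_k$. By (2.1) and then Lemma 1, every feasible policy $p$ satisfies

$$\begin{aligned}V^{\pi_{k+1}}+\lambda D_{\pi_{k+1}}^p&\le T^{\pi_{k+1}}V^{\pi_k}+\lambda D_{\pi_{k+1}}^p+\gamma m\\&\le T^pV^{\pi_k}+\tfrac1{\eta_k}\big(D_{\pi_k}^p-D_{\pi_k}^{\pi_{k+1}}\big)+\gamma m.\end{aligned} \tag{3.3}$$

At $p=\pi_k$ this gives $V^{\pi_{k+1}}\le V^{\pi_k}+\gamma m$. Thus $m\le\gamma m$, so $m\le0$. At $p=\pi^*$, drop the two nonpositive terms on the right, average over $\nu^*$, and use (2.2). ∎

**Theorem 1.** *If $\eta_k=\eta$ and $1+\eta\mu\ge1/\gamma$, then for every $k\ge0$,*

$$g_k+\big(\mu+\tfrac1\eta\big)\mathcal D_k\le\gamma^k\Big[g_0+\big(\mu+\tfrac1\eta\big)\log|\mathcal A|\Big]\le\gamma^k\Big[g_0+\tfrac{\mu}{1-\gamma}\log|\mathcal A|\Big].$$

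*Proof.* With $\lambda=\mu+1/\eta$, the hypothesis says $1/\eta\le\gamma\lambda$, or equivalently $\lambda\le\mu/(1-\gamma)$. So (3.2) gives $g_{k+1}+\lambda\mathcal D_{k+1}\le\gamma(g_k+\lambda\mathcal D_k)$. Iterate, and use $\mathcal D_0\le\log|\mathcal A|$. ∎

When $1+\eta\mu=1/\gamma$ we have $\mu+1/\eta=\mu/(1-\gamma)$, and this is exactly [9, Theorem 1]. For larger $\eta$ the bound on $g_k$ is still the one stated there. The printed statement also keeps the weight $\mu/(1-\gamma)$ on $\mathcal D_k$ for these larger stepsizes. The appendix shows that this is false. The recursion in [9] itself yields the weight $\mu+1/\eta$.

For $\mu=0$ and a constant stepsize, summing (3.2) gives $(1-\gamma)\sum_{i=1}^kg_i\le\gamma g_0+\eta^{-1}\log|\mathcal A|$. Since $m\le0$, the $g_i$ are nonincreasing, and the sublinear bound of [9, Theorem 2] follows as well.

### 3.2 General convex regularizers

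For $\tau\ge0$, let $Q_\tau^\pi$ and $f_\tau$ be the action values and objective for the regularizer $h^\pi+\tau D_{\pi_0}^\pi$. We keep $\pi^*$ and $\nu^*$ unchanged. The added penalty lies in $[0,\tau\log|\mathcal A|]$ and vanishes at $\pi_0$. Hence $f_\tau(\pi)$ is nondecreasing in $\tau$, and

$$f(\pi)\le f_\tau(\pi)\le f(\pi)+\tfrac{\tau}{1-\gamma}\log|\mathcal A|,\qquad f_\tau(\pi_0)=f(\pi_0). \tag{3.4}$$

Step $k$ of the approximate PMD (APMD) method of [9] is the step (3.1) for the regularizer $h^\pi+\tau_kD_{\pi_0}^\pi$, with action values $Q_{\tau_k}^{\pi_k}$. The parameters $\tau_k>0$ are nonincreasing, and $1+\eta_k\tau_k=1/\gamma$.

**Lemma 3.** *For the APMD method, $Y_k:=f_{\tau_k}(\pi_k)-f(\pi^*)+\frac{\tau_k}{1-\gamma}\mathcal D_k$ satisfies*

$$g_k\le Y_k,\qquad Y_0\le g_0+\tfrac{\tau_0}{1-\gamma}\log|\mathcal A|,\qquad Y_{k+1}\le\gamma Y_k+\tau_k\log|\mathcal A|.$$

*Proof.* The first two bounds follow from (3.4). Lemma 2 did not use the optimality of $\pi^*$, so it applies to $f_{\tau_k}$ with modulus $\tau_k$:

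$$f_{\tau_k}(\pi_{k+1})+\tfrac{\tau_k}{1-\gamma}\mathcal D_{k+1}\le\gamma\Big[f_{\tau_k}(\pi_k)+\tfrac{\tau_k}{1-\gamma}\mathcal D_k\Big]+(1-\gamma)f_{\tau_k}(\pi^*).$$

Lower $\tau_k$ to $\tau_{k+1}$ on the left, and bound the last term by (3.4). ∎

The parameters in [9] often halve every $l$ steps. For such schedules we use the following form of the geometric series, which takes the place of [9, Lemma 11].

**Lemma 4.** *Suppose $X_{k+1}\le\rho X_k+Zw_k$ for all $k\ge0$, where $X_0,Z,\rho\ge0$ and $\rho^l\le q<1/2$. Then*

$$X_k\le w_k\Big[X_0+\frac{2-2q}{1-2q}\cdot\frac Z{1-\rho}\Big].$$

*In particular, $\rho=\gamma$ and $q=1/4$ give $X_k\le w_k[X_0+3Z/(1-\gamma)]$.*

*Proof.* Unrolling gives $X_k\le\rho^kX_0+Z\sum_{i<k}\rho^iw_{k-1-i}$. Here $\rho^k\le w_k$ and $w_{k-1-i}\le2^{1+\lfloor i/l\rfloor}w_k$. Summing in blocks of length $l$,

$$\sum_{i\ge0}\rho^i2^{1+\lfloor i/l\rfloor}=\frac{2-2\rho^l}{(1-2\rho^l)(1-\rho)}\le\frac{2-2q}{(1-2q)(1-\rho)}.\qquad∎$$

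**Theorem 2.** *For any convex regularizer, the APMD method satisfies the following bounds.*

*(a) If $\tau_k=\tau_0\gamma^k$, then $g_k\le\gamma^k\big[g_0+\tau_0\big(\frac1{1-\gamma}+\frac k\gamma\big)\log|\mathcal A|\big]$.*

*(b) If $\tau_k=w_k/2$, then $g_k\le w_k\big[g_0+\frac{2\log|\mathcal A|}{1-\gamma}\big]$.*

*Proof.* For (a), unroll the recursion in Lemma 3. Each of the $k$ steps contributes $\tau_0\gamma^{k-1}\log|\mathcal A|$. For (b), apply Lemma 4 to that recursion with $Z=\frac12\log|\mathcal A|$. ∎

Part (a) is [9, Theorem 3] with $2/(1-\gamma)$ reduced to $1/(1-\gamma)$. Part (b) is [9, Theorem 4].

## 4 Stochastic Policy Mirror Descent

### 4.1 Strongly convex regularizers

The stochastic PMD (SPMD) method uses an estimate $Q^{\pi_k}+\delta_k$ in (3.1). To control the error we use Pinsker's inequality $\mathrm{KL}(x\|y)\ge\frac12\|x-y\|_1^2$. Together with Young's inequality it gives, for every $b>0$,

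$$|\langle\delta,x-y\rangle|\le b\,\mathrm{KL}(x\|y)+\frac{\|\delta\|_\infty^2}{2b}. \tag{4.1}$$

**Lemma 5.** *For every realization of $\delta_k$, inequality (3.2) holds for the SPMD method once its right side is increased by*

$$e_k:=\mathbb E_{\nu^*}\langle\delta_k,\pi^*-\pi_k\rangle+\frac{\eta_k\|\delta_k\|_\infty^2}{2(1-\gamma)}.$$

*Proof.* The last line of (3.3) acquires the term $\langle\delta_k,p-\pi_{k+1}\rangle$. Put $\beta:=\eta_k\|\delta_k\|_\infty^2/2$. By (4.1), $\langle\delta_k,\pi_k-\pi_{k+1}\rangle-\eta_k^{-1}D_{\pi_k}^{\pi_{k+1}}\le\beta$. Hence

$$V^{\pi_{k+1}}+\lambda D_{\pi_{k+1}}^p\le T^pV^{\pi_k}+\tfrac1{\eta_k}D_{\pi_k}^p+\langle\delta_k,p-\pi_k\rangle+\beta+\gamma m.$$

At $p=\pi_k$ this gives $m\le\beta+\gamma m$, so $\beta+\gamma m\le\beta/(1-\gamma)$. At $p=\pi^*$, average over $\nu^*$ and use (2.2). ∎

Below, $\mathbb E$ without a subscript averages over the estimates, and $\mathcal F_k$ denotes the history before $\delta_k$ is drawn.

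**Theorem 3.** *Let $\mu>0$, $\eta_k=\frac{1-\gamma}{\gamma\mu}$ and $\mathbb E\|\delta_k\|_\infty^2\le w_k/4$ for all $k$. Put $X_k:=g_k+\frac\mu{1-\gamma}\mathcal D_k$.*

*(a) If also $\|\mathbb E[\delta_k|\mathcal F_k]\|_\infty\le w_k/4$ for all $k$, then*

$$\mathbb E X_k\le w_k\Big[g_0+\tfrac1{1-\gamma}\Big(\mu\log|\mathcal A|+\tfrac32+\tfrac3{8\gamma\mu}\Big)\Big].$$

*(b) With no assumption on the bias,*

$$\mathbb E X_k\le w_k\Big[g_0+\tfrac1{1-\gamma}\Big(\mu\log|\mathcal A|+\tfrac{15}{2\gamma\mu}\Big)\Big].$$

*Proof.* For this stepsize, Lemma 5 reads

$$X_{k+1}\le\gamma X_k+\mathbb E_{\nu^*}\langle\delta_k,\pi^*-\pi_k\rangle+\frac{\|\delta_k\|_\infty^2}{2\gamma\mu}.$$

(a) The policy $\pi_k$ is determined by $\mathcal F_k$, so the middle term has expectation at most $w_k/2$. Apply Lemma 4 with $\rho=\gamma$ and $Z=\frac12+\frac1{8\gamma\mu}$.

(b) By (4.1) with $b=\mu/4$, the middle term is at most $\frac\mu4\mathcal D_k+\frac2\mu\|\delta_k\|_\infty^2$. Since $g_k\ge0$, we have $\mu\mathcal D_k\le(1-\gamma)X_k$. Therefore

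$$X_{k+1}\le\rho X_k+\frac{5\|\delta_k\|_\infty^2}{2\gamma\mu},\qquad\rho:=\tfrac14+\tfrac34\gamma. \tag{4.2}$$

By convexity, $\rho^l\le\frac14+\frac34\gamma^l\le\frac7{16}$. Take expectations and apply Lemma 4 with $q=\frac7{16}$ and $Z=\frac5{8\gamma\mu}$. The resulting error term is $9Z/(1-\rho)=12Z/(1-\gamma)$. ∎

Part (a) is [9, Theorem 5], with $\frac52$ and $\frac58$ reduced to $\frac32$ and $\frac38$. Part (b) shows that the bias hypothesis affects only the constant. The mean-square bound by itself allows a bias of order $\sqrt{w_k}$. This is harmless because the error enters (4.2) only through its square, on every sample path.

For $\mu=0$ and a constant stepsize, suppose the conditional bias is at most $\varsigma$ and the mean-square error is at most $\sigma^2$. Summing Lemma 5 then gives [9, Theorem 6]:

$$(1-\gamma)\sum_{i=1}^k\mathbb Eg_i\le\gamma g_0+\frac{\log|\mathcal A|}\eta+k\Big(2\varsigma+\frac{\eta\sigma^2}{2(1-\gamma)}\Big).$$

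### 4.2 General convex regularizers

The stochastic APMD (SAPMD) method is APMD with an estimate $Q_{\tau_k}^{\pi_k}+\delta_k$ in place of $Q_{\tau_k}^{\pi_k}$.

**Theorem 4.** *Let $\tau_k=w_k/(2\sqrt{\gamma\log|\mathcal A|})$, $\eta_k=\frac{1-\gamma}{\gamma\tau_k}$ and $\mathbb E\|\delta_k\|_\infty^2\le w_k^2/16$ for all $k$. Then, with $R:=\sqrt{\log|\mathcal A|/\gamma}$,*

$$\mathbb Eg_k\le w_k\Big[g_0+\tfrac1{1-\gamma}\Big(\tfrac{35}{16}R+\tfrac32\Big)\Big].$$

*Proof.* Using Lemma 5 in place of Lemma 2 in the proof of Lemma 3 gives $Y_{k+1}\le\gamma Y_k+\tau_k\log|\mathcal A|+e_k$. Here $\tau_k\log|\mathcal A|=Rw_k/2$, and

$$\mathbb Ee_k\le2\,\mathbb E\|\delta_k\|_\infty+\frac{\mathbb E\|\delta_k\|_\infty^2}{2\gamma\tau_k}\le\Big(\frac12+\frac R{16}\Big)w_k.$$

Apply Lemma 4 with $\rho=\gamma$, $Z=\frac12+\frac9{16}R$ and $Y_0\le g_0+\frac R{2(1-\gamma)}$. ∎

This implies [9, Theorem 7], where the constant is $3R+\frac52$.

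## 5 Sampling Complexity of Estimating Action Values

By Theorems 3(b) and 4, it is enough to control the mean-square error of the estimator. We treat both methods together.

- For SPMD, let $r=1$ and let $K$ be the bracket in Theorem 3(b).
- For SAPMD, let $r=2$ and let $K$ be the bracket in Theorem 4.

In both cases step $j$ requires mean-square error at most $\sigma_j^2=(w_j/4)^r$. For $0<\epsilon\le K/2$, the bound $Kw_k$ is at most $\epsilon$ at $k=l\lceil\log_2(K/\epsilon)\rceil$. Every $j<k$ has $w_j\ge\epsilon/K$, so summing geometric series gives

$$\sum_{j<k}\sigma_j^{-1}=\mathcal O\big(l(K/\epsilon)^{r/2}\big),\qquad\sum_{j<k}\sigma_j^{-2}=\mathcal O\big(l(K/\epsilon)^r\big). \tag{5.1}$$

### 5.1 Independent trajectories

Assume $|c|\le\bar c$, and $|h^\pi|\le\bar h$ for feasible $\pi$. Let $n=|\mathcal S||\mathcal A|$ and $B=\max\{1,(\bar c+\bar h+\tau_0\log|\mathcal A|)/(1-\gamma)\}$, with $\tau_0=0$ for SPMD. As in [9], estimate each action value by averaging the discounted costs of $M$ independent trajectories of length $H$.

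**Proposition 1.** *With suitable $H$ and $M$ at each step, expected accuracy $\epsilon$ is reached using*

$$\mathcal O\big(n\log(2n)\,l^2B^2\,(K/\epsilon)^r\log(BK/\epsilon)\big)$$

*samples.*

*Proof.* Each truncated cost lies in $[-B,B]$, and its mean is within $B\gamma^H$ of the action value. Condition on $\mathcal F_j$. By Hoeffding's inequality and a union bound, the squared sup norm of the centered error exceeds $t$ with probability at most $\min\{1,2ne^{-Mt/(2B^2)}\}$. Integrating over $t$ gives

$$\mathbb E\|\delta_j\|_\infty^2\le2B^2\gamma^{2H}+4B^2\log(2en)/M.$$

This is at most $\sigma_j^2$ for $H=\lceil\frac l2\log_2(2B/\sigma_j)\rceil$ and $M=\lceil8B^2\log(2en)/\sigma_j^2\rceil$. Sum $nHM$ over $j<k$ using (5.1). ∎

Treat $\bar c$, $\bar h$ and $1/\gamma$ as constants, as [9] does. Then the bound is

$$\tilde{\mathcal O}\Big(\frac{n\,l^2}{\mu(1-\gamma)^3\epsilon}\Big)\ \text{ for SPMD with }\mu\le1,\qquad\tilde{\mathcal O}\Big(\frac{n\,l^2}{(1-\gamma)^4\epsilon^2}\Big)\ \text{ for SAPMD}.$$

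These are the complexities of [9, Propositions 1 and 3].

### 5.2 A single trajectory

**Proposition 2.** *Suppose there are constants $\alpha,C_1,C_2$ such that, at every step $j$ and for every integer $t\ge1$, an estimator using $\alpha t$ transitions achieves*

$$\mathbb E\|\delta_j\|_\infty^2\le C_1^2/t^2+C_2/t. \tag{5.2}$$

*Then expected accuracy $\epsilon$ is reached using*

$$\mathcal O\Big(\alpha l\big[\log(K/\epsilon)+C_1(K/\epsilon)^{r/2}+C_2(K/\epsilon)^r\big]\Big)$$

*transitions.*

*Proof.* At step $j$ take $t=1+\lfloor\sqrt2C_1/\sigma_j+2C_2/\sigma_j^2\rfloor$, and use (5.1). ∎

Hypothesis (5.2) is the guarantee that [9] imports for the conditional temporal difference method of Kotsalis, Lan and Li [8, Proposition 6.2]. Under the assumptions and in the notation of [9, Section 5.2], it holds with

$$C_1^2=2(t_0+1)(t_0+2)\bar\theta^2,\qquad C_2=12\sigma_F^2/\Lambda_{\min}^2,$$

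where $\bar\theta$ bounds the Euclidean norm of the action values. The skipping length $\alpha$ depends on the mixing constants and on $\Lambda_{\min}$, but not on $\epsilon$.

Proposition 2 thus gives the $\mathcal O(1/\epsilon)$ and $\mathcal O(1/\epsilon^2)$ complexities of [9, Propositions 4 and 5] with no further analysis of that method. Both bounds in [9] carry an additional factor $\log(1/\epsilon)$, and the first has an additional term of order $\epsilon^{-2/3}$. These came from controlling the bias and are absent here.

## 6 Concluding Remarks

The linear convergence of PMD and of its perturbed and stochastic versions follows from inequality (3.3), evaluated at $\pi_k$ and at $\pi^*$. The decision process enters only through the Bellman equation of a fixed policy and the stationarity of $\nu^*$. For strongly convex regularizers, the pathwise recursion (4.2) reduces the stochastic theory to a bound on the squared evaluation error. Any estimator with such a bound can therefore be used, whatever its bias or its dependence on earlier samples.

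## References

1. D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
2. S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. arXiv:2007.06558, 2020.
3. G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.
4. Q. Chen, W. Li, Y. Sun and K. Wei. Fast regularized policy mirror descent with one-step TD updates. arXiv:2609.39837, 2026.
5. Z. Jia and G. Lan. Value mirror descent for reinforcement learning. arXiv:2604.06039, 2026.
6. E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381, 2023.
7. S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
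8. G. Kotsalis, G. Lan and T. Li. Simple and optimal methods for stochastic variational inequalities, II: Markovian noise and policy evaluation in reinforcement learning. arXiv:2011.08434, 2020. Numbering as cited in [9].
9. G. Lan. Policy mirror descent for reinforcement learning: linear convergence, new sampling complexity, and generalized problem classes. *Math. Program.* 198, 2023. arXiv:2102.00135.
10. B. Liu, Q. Cai, Z. Yang and Z. Wang. Neural proximal/trust region policy optimization attains globally optimal policy. *NeurIPS*, 2019.
11. J. Liu, W. Li and K. Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822, 2025.
12. L. Xiao. On the convergence rates of policy gradient methods. arXiv:2201.07443, 2022.
13. W. Zhan, S. Cen, B. Huang, Y. Chen, J. D. Lee and Y. Chi. Policy mirror descent for regularized reinforcement learning: a generalized framework with linear convergence. arXiv:2105.11066, 2021.

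## Appendix: The Weight on the Divergence for Large Stepsizes

None of the proofs above uses this appendix. For $k=1$ and every $\eta$ with $1+\eta\mu\ge1/\gamma$, the printed form of [9, Theorem 1] asserts

$$g_1+\tfrac\mu{1-\gamma}\mathcal D_1\le\gamma\Big[g_0+\tfrac\mu{1-\gamma}\log|\mathcal A|\Big]. \tag{A.1}$$

For a counterexample take $\gamma=\frac12$, $h^\pi=D_{\pi_0}^\pi$, $\mu=1$ and $\eta=9$, with two states $x,z$ and three actions.

- At $x$, action 1 costs $0$ and stays at $x$. Actions 2 and 3 cost $10$ and $900$ and lead to $z$.
- At $z$, every action costs $0$ and leads to $x$ or $z$ with equal probability.

The optimal policy satisfies $\pi^*(a|s)\propto\exp(-Q^{\pi^*}(s,a))$. Both $\pi^*$ and $\pi_0$ are uniform at $z$, so both have $V(z)=V(x)/3$.

Comparison with always staying at $x$ gives $0\le V^{\pi^*}(x)\le2\log3<3$. Hence, for $a=2,3$,

$$Q^{\pi^*}(x,a)-Q^{\pi^*}(x,1)\ge10-V^{\pi^*}(x)/3\ge9.$$

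So $u:=1-\pi^*(1|x)\le2e^{-9}$, and $\nu^*(x)\pi^*(1|x)=(1-u)/(1+2u)\ge0.99$.

Let $v:=V^{\pi_0}(x)$. The first step alone costs more than $300$ on average, so $v\ge300$. The update is $\pi_1(a|x)\propto\exp(-0.9\,Q^{\pi_0}(x,a))$, and $Q^{\pi_0}(x,1)-Q^{\pi_0}(x,2)=v/3-10$. Therefore $\pi_1(1|x)\le e^{9-0.3v}$, and

$$\mathcal D_1\ge0.99\,(0.3v-9)-\log3.$$

The left side of (A.1) is at least $2\mathcal D_1\ge0.59v-21$. The right side is at most $0.5v+\log3$, because $g_0\le v$. Since $v\ge300$, (A.1) fails.
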